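\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{\bf Sharp noise threshold for universal approximation\\ by deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We study deep neural networks in which the output of every neuron is corrupted by an arbitrary error of fixed size, and we determine when they can still approximate every continuous function to every accuracy. This is the counterpart, for real-valued approximation, of von Neumann's problem of reliable computation with unreliable components.
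Firstly, we give a necessary and sufficient condition, valid for every continuous activation function. For the logistic function, universal approximation holds if and only if the noise level is less than $1/4$.
Secondly, we determine the cost of the noise. At every positive noise level below this threshold, H\"older functions of smoothness $s$ in dimension $d$ are approximated within $\eps$ with size of order $\eps^{-d/s}/\log(1/\eps)$ and depth of order $\log(1/\eps)$, and both orders are optimal.

\section{Introduction}

Consider an activation function $\sigma:\R\to\R$ and a noise level $\eta:\R\to[0,\infty)$, the main case being that of a constant $\eta$.
A deep neural network (DNN) $h$ with $d$ inputs and $N$ neurons is given by affine maps $A_j:\R^{d+j-1}\to\R$, $j=1,\dots,N+1$. Each neuron may read the input and all the earlier neurons, so that skip connections are allowed. The last map $A_{N+1}$ is called the readout.
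A \emph{run} of $h$ at $x\in\R^d$ is any vector $(y_1,\dots,y_N)$ such that
\begin{equation}\label{def_run}
|y_j-\sigma(p_j)|\le\eta(p_j),\quad\text{where } p_j=A_j(x,y_1,\dots,y_{j-1}),\qquad j=1,\dots,N,
\end{equation}
and the output of this run is $A_{N+1}(x,y_1,\dots,y_N)$. Denote by $h(x)$ the set of the outputs of all the runs at $x$. For a function $f$ on a compact set $\mx\subset\R^d$, define the error
\begin{equation}\label{def_err}
\err(h,f)=\sup_{x\in\mx}\ \sup_{u\in h(x)}|u-f(x)|.
\end{equation}
The weights are exact in this model, and all the nonlinear units are unreliable. Their errors may be biased, dependent, or chosen by an adversary who knows $h$ and $x$. Rounded activations, lookup tables and miscalibrated analog devices are particular cases. Such errors are not reduced by averaging copies of a neuron, and any neuron added to correct them is itself noisy.
The problem is to decide for which pairs $(\sigma,\eta)$ the error (\ref{def_err}) can be made arbitrarily small \emph{while $\eta$ stays fixed}, and at what cost.

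\medskip

For $\eta=0$, this is the classical question of universal approximation, see \cite{cybenko}, \cite{leshno}, \cite{kidger}.
For Boolean gates that fail at random, the problem goes back to \cite{vonneumann}, and exact thresholds for formulas are given in \cite{hajek}, \cite{evans}.
For noisy neural networks, limitations are proved in \cite{maassorponen}, \cite{maasssontag}, \cite{zhou}, and the propagation of the errors through a given network is bounded in \cite{elmhamdi}.
On the positive side, \cite{zlokapa} performs reliable Boolean computations with noisy analog neurons, and \cite{kosmella} averages out independent Gaussian noise by replication.
The closest work in spirit is \cite{daubechies}, where a real number is encoded with exponential accuracy by comparators whose thresholds are imprecise, but whose outputs are exact bits.
These positive results rely on discrete outputs or on independent centered errors. To our knowledge, it was open whether logistic networks remain universal in the sense of (\ref{def_err}) at any noise level $\eta>0$. Our first result settles this question.
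\begin{itemize}
\item[(i)] We characterize universal approximation for every continuous activation function and every bounded continuous noise level, by an inequality on triples of points. For constant noise, the threshold is $1/4$ for the logistic function, $1/2$ for the Gaussian function and $\sqrt3/2$ for the sine.
\end{itemize}

\medskip

The next question is the cost of the accuracy. Without noise, approximation rates for H\"older functions of smoothness $s$ are known for many activation functions, see for instance \cite{yarotsky}, \cite{ohn}, \cite{lu}, \cite{zhang}, and \cite{kong} for the Heaviside function. By \cite[Theorem 5.1]{phase}, logistic networks with $W$ weights reach the error $O(W^{-p})$ for every $p<2s/d$. These constructions need activations that are computed exactly, or with a precision that increases with the accuracy. Our second result gives the rates at a fixed noise level.
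\begin{itemize}
\item[(ii)] Below the threshold, for continuous activation functions that are bounded or Lipschitz, a ReLU unit is reproduced within $\eps$ by $O(\log(1/\eps))$ noisy neurons. H\"older functions are approximated with size $O(\eps^{-d/s}/\log(1/\eps))$ and depth $O(\log(1/\eps))$. For sigmoidal activation functions and any constant $\eta>0$, none of these three orders can be improved.
\end{itemize}

\medskip

Notations and assumptions are collected in Section 2. The characterization is stated in Section 3, and the bounds on the size and the depth in Section 4. Section 5 contains the proofs.

\section{Notations and assumptions}

\subsection{Some notations}
\begin{itemize}
\item $t_+=\max(t,0)$ and $\clip(t)=\max(-1,\min(1,t))$ for $t\in\R$. For $x\in\R^d$, $\|x\|=\max_i|x_i|$. For a bounded function $g$, $\osc(g)=\sup g-\inf g$.
\item $\size(h)$ is the number of neurons of $h$ plus the number of nonzero coefficients, biases included, in the maps $A_j$.
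\item Neuron $i$ \emph{feeds} neuron $j$ if the coefficient of $y_i$ in $A_j$ is nonzero. $\dep(h)$ is the largest length of a sequence of neurons, each of which feeds the next.
\item A \emph{ReLU network} is a DNN with $\sigma(t)=t_+$ and $\eta=0$.
\item A DNN may have several readouts. The error (\ref{def_err}) is then measured with $\|\cdot\|$. Networks are composed by substituting the readouts of one for the inputs of the other.
\item For $s>0$ and $r=\lceil s\rceil-1$, $\mathcal C^s_d$ is the set of functions on $[0,1]^d$ whose partial derivatives of order at most $r$ are bounded by $1$, and whose partial derivatives of order $r$ are $(s-r)$-H\"older with constant $1$.
\item $C(\Omega)$ is the space of real continuous functions on a compact space $\Omega$, with the uniform norm. For a subspace $V$, $V^\perp$ is the set of finite signed Borel measures $\mu$ such that $\int v\,d\mu=0$ for all $v\in V$. We write $|\mu|=\mu^++\mu^-$ and $\|\mu\|=|\mu|(\Omega)$.
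\item $C$ denotes a constant that may change from line to line.
\end{itemize}

\subsection{Some assumptions on the neurons}
\begin{enumerate}
\item[(\textbf{A1}):] The functions $\sigma$ and $\eta$ are continuous. Moreover, $\eta$ is bounded, or $|\sigma(t)|+\eta(t)\le C(1+|t|)$ for all $t\in\R$.
\end{enumerate}
For a constant noise level, (\textbf{A1}) only asks that $\sigma$ be continuous. The second alternative covers relative errors. The main assumption is the following.
\begin{enumerate}
\item[(\textbf{A2}):] For every $\lambda\in(0,1)$, there exist $a,b\in\R$ such that, with $c=\lambda a+(1-\lambda)b$,
\begin{equation}\label{three}
\big|\sigma(c)-\lambda\sigma(a)-(1-\lambda)\sigma(b)\big|>\eta(c)+\lambda\eta(a)+(1-\lambda)\eta(b).
\end{equation}
\end{enumerate}
Inequality (\ref{three}) says that no straight line meets the three error bars at $a$, $b$ and $c$. For the rates, we also use a growth condition.
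\begin{enumerate}
\item[(\textbf{A3}):] $\eta$ is bounded and $|\sigma(t)-\sigma(t')|\le C(1+|t-t'|)$ for all $t,t'\in\R$.
\end{enumerate}
The condition on $\sigma$ in (\textbf{A3}) holds for bounded functions and for Lipschitz functions.

\section{Universal approximation by noisy DNNs}

\begin{Def}
The pair $(\sigma,\eta)$ is \emph{universal} if, for every $d\ge1$, every compact set $\mx\subset\R^d$, every $f\in C(\mx)$ and every $\eps>0$, there exists a DNN $h$ with $\err(h,f)\le\eps$.
\end{Def}

\begin{thm}\label{thm_univ}
Under (\textbf{A1}), the pair $(\sigma,\eta)$ is universal if and only if (\textbf{A2}) holds. If (\textbf{A2}) fails at $\lambda$, then for every DNN $h$, every $f$ and all $x,x'\in\mx$ such that $\lambda x+(1-\lambda)x'\in\mx$,
\begin{equation}\label{eq_converse}
\err(h,f)\ge\tfrac12\big|f(\lambda x+(1-\lambda)x')-\lambda f(x)-(1-\lambda)f(x')\big|.
\end{equation}
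\end{thm}

There is thus no intermediate regime. Either every continuous function is approximated to every accuracy, or there are three points on which no network does better than an affine function.

\begin{cor}\label{cor_thr}
In (a)--(c), let $\eta\ge0$ be constant.
\begin{enumerate}
\item[(a)] Let $\sigma$ be continuous and nondecreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Then $(\sigma,\eta)$ is universal if and only if $\eta<1/4$. The threshold is unchanged if each argument $p_j$ in (\ref{def_run}) is also perturbed by an arbitrary error of size at most $\zeta$, for any fixed $\zeta<\infty$.
\item[(b)] For $\sigma(t)=e^{-t^2}$, the pair is universal if and only if $\eta<1/2$.
\item[(c)] For $\sigma(t)=\sin t$, the pair is universal if and only if $\eta<\sqrt3/2$.
\item[(d)] For $\sigma(t)=t_+$ with relative noise $\eta(t)=\varrho\,t_+$, the pair is universal if and only if $\varrho<1$.
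\end{enumerate}
\end{cor}

In (b) and (d), universality persists until the noise can make the neuron constant. In (a) and (c), it is lost strictly earlier. The critical ratio is $\lambda=1/2$ in (a) and $\lambda=1/3$ in (c), so (\textbf{A2}) cannot be reduced to midpoints.

\begin{rmrk}
De Leeuw and Katznelson \cite{deleeuw} proved that a closed subspace of $C(\Omega)$ which contains the constants, separates points and is stable under composition with a non-affine continuous function is equal to $C(\Omega)$. Our proof gives a version of this theorem in which the stability only holds up to an error $\eta$, with the best possible $\eta$. It uses the extreme point method of de Branges \cite{debranges}, together with the link between extreme measures and density in $L^1$ from Douglas \cite{douglas}.
\end{rmrk}

\section{Size and depth bounds}

The proof of Theorem \ref{thm_univ} gives no bound on the size of the network. The following theorem shows that the cost of the accuracy is nevertheless logarithmic, at every noise level below the threshold.

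\begin{thm}\label{thm_sim}
Assume (\textbf{A1})--(\textbf{A3}). There exists $C_0>0$, depending only on $\sigma$ and $\eta$, with the following properties.
\begin{enumerate}
\item[(a)] For every integer $n\ge1$, there is a DNN with at most $C_0n$ neurons that approximates $x\mapsto x_+$ on $[-1,1]$ with error at most $2^{-n}$.
\item[(b)] Let $g$ be computed on $[-2,2]^k$ by a ReLU network with $Q$ neurons, depth $L\ge1$, and coefficients bounded by $B\ge1$. For $\eps\in(0,1]$, set $\Lambda=(k+Q+1)B$ and $n=\lceil\log_2(3\Lambda^{2L+1}/\eps)\rceil$. Then there is a DNN $h$ with at most $C_0Qn$ neurons and depth at most $C_0Ln$ such that $\err(h,g)\le\eps$.
\end{enumerate}
\end{thm}

For H\"older functions, the logarithmic overhead is only needed on a negligible part of the network.

\begin{thm}\label{thm_upper}
Assume (\textbf{A1})--(\textbf{A3}), and let $d\ge1$, $s>0$. There exists $C_1>0$, depending only on $\sigma,\eta,d,s$, such that for all $f\in\mathcal C^s_d$ and $\eps\in(0,1/2]$, there is a DNN $h$ satisfying
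\begin{equation*}
\err(h,f)\le\eps,\qquad \size(h)\le C_1\frac{\eps^{-d/s}}{\log(1/\eps)},\qquad \dep(h)\le C_1\log(1/\eps).
\end{equation*}
\end{thm}

In the lower bounds below, the weights are arbitrary real numbers and the architecture may depend on $f$.

\begin{thm}\label{thm_lower}
Let $\sigma$ be continuous and bounded, and let $\eta$ be a constant with $0<\eta\le\osc(\sigma)/2$.
\begin{enumerate}
\item[(a)] For every $f\in C(\mx)$ and every DNN $h$ of depth $L$, whatever its size,
\begin{equation*}
\err(h,f)\ge\Big(\frac{2\eta}{\osc(\sigma)}\Big)^{L}\inf_{A\ \mathrm{affine}}\ \sup_{\mx}|f-A|.
\end{equation*}
If $h$ is layered and its readout only uses the last layer, then $\err(h,f)\ge\eta\osc(f)/\osc(\sigma)$.
\item[(b)] If $\sigma$ has finite limits at $\pm\infty$, there exists $c>0$, depending only on $\sigma,\eta,d,s$, such that the following holds. For all small enough $\eps$, there is $f\in\mathcal C^s_d$ for which $\err(h,f)\le\eps$ implies $\size(h)\ge c\,\eps^{-d/s}/\log(1/\eps)$.
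\end{enumerate}
\end{thm}

\begin{rmrk}
For the logistic function, the size needed to approximate every function of $\mathcal C^s_d$ within $\eps$ is therefore
\[
\begin{cases}
\text{at most }\eps^{-d/(2s)-o(1)} & \text{if }\eta=0\quad(\text{by \cite{phase}}),\\
\text{of exact order }\eps^{-d/s}/\log(1/\eps) & \text{if }0<\eta<1/4,\\
\text{infinite for small }\eps & \text{if }\eta\ge1/4.
\end{cases}
\]
By Theorem \ref{thm_lower}(a), unbounded depth and skip connections are both necessary for universality as soon as $\eta>0$, whereas neither is needed for $\eta=0$.
\end{rmrk}

\begin{rmrk}
The constant $C_0$ is not explicit in general. For $\sigma$ as in Corollary \ref{cor_thr}(a), there is a direct construction. Set $\gamma=1/2-2\eta>0$, and take $R$ with $\sigma(R/2)\ge1-\gamma/4$ and $\sigma(-R/2)\le\gamma/4$. Suppose that $o$ is an estimate of $x_+$ whose error $e=o-x_+=\min(o,o-x)$ satisfies $|e|\le\delta$. Add two neurons $y,y'$ with arguments $Ro/\delta$ and $R(o-x)/\delta$, and set $z=y+y'-3/2$. In every run, $|z|\le2$, $z\ge\gamma/2$ if $e\ge\delta/2$, and $z\le-\gamma/2$ if $e\le-\delta/2$. Hence $o-\delta z/8$ has error at most $(1-\gamma/16)\delta$. The accuracy $\eps$ is thus reached with $O\big(\log(1/\eps)/(1-4\eta)\big)$ neurons.
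\end{rmrk}

\begin{rmrk}
The results also apply to unbounded random noise. Suppose that the outputs of logistic neurons receive independent centered Gaussian errors of any fixed variance. Take a DNN with $N$ neurons designed for $\eta=1/5$, and replace each neuron by the average of $O(\log(2N/\delta))$ copies. With probability at least $1-\delta$, an evaluation is then a run in the sense of (\ref{def_run}). For fixed $\delta$, a fixed ReLU network is thus reproduced within $\eps$ by $O(\log(1/\eps)\log\log(1/\eps))$ neurons. Averaging alone needs of order $\eps^{-2}$ copies to bring the noise down to $\eps$.
\end{rmrk}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{thm_univ}}

The following lemma is only needed when $\sigma$ grows faster than linearly. Its proof uses a Calder\'on type reproducing formula with compactly supported kernels.

\begin{lem}\label{lem_growth}
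Let $\sigma$ be continuous. Suppose that there is a nonzero finite signed measure $\nu$ on $\R$, with compact support, such that $\sup_{a,b\in\R}|\int\sigma(at+b)\,d\nu(t)|<\infty$. Then there is a polynomial $P$ such that, for every $\rho\in C_c^\infty(\R)$,
\[ (\sigma*\rho)(t)=(P*\rho)(t)+O(1+|t|). \]
\end{lem}

\begin{proof}
In this proof, $w_a(t)=w(t/a)/a$ for $a>0$, and a check denotes reflection about $0$. For $w\in C_c^\infty(\R)$, we have $\sigma*(\nu*w)_a(x)=\iint\sigma(x-at-av)\,d\nu(t)\,w(v)\,dv$. Hence
\begin{equation}\label{eq_kernel}
\sup_{a>0}\|\sigma*(\nu*w)_a\|_\infty<\infty.
\end{equation}
Take a nonzero $k\in C_c^\infty(\R)$, and set $l=k'$, $\Phi=\nu*\check\nu*k*\check l$ and $\varphi=\Phi'$. The bound (\ref{eq_kernel}) applies to the kernel $\Phi$ and to each of its derivatives. The function $\varphi$ is even, and its Fourier transform $\widehat\varphi(\omega)=|\widehat\nu(\omega)|^2\omega^2|\widehat k(\omega)|^2$ is nonnegative. It is not identically zero, since $\widehat\nu$ and $\widehat k$ are nonzero entire functions.

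As $\Phi$ has compact support and an even derivative, it is odd. So $\theta(t)=\Phi(t)/t$ belongs to $C_c^\infty(\R)$. From $(t\theta)'=\varphi$, we get $\partial_a\theta_a=-\varphi_a/a$. Taking Fourier transforms and integrating in $a$ gives $\int\theta=\int_0^\infty\widehat\varphi(a)\,da/a>0$. We rescale $k$ so that $\int\theta=1$.

Set $G^a=\sigma*\theta_a$. For $n\ge0$, the $n$-th derivative of this function satisfies
\begin{equation}\label{eq_scale}
\partial_a(G^a)^{(n)}=-a^{-n-1}\,\sigma*(\varphi^{(n)})_a,
\end{equation}
and the right-hand side is $O(a^{-n-1})$ uniformly on $\R$. Integrate (\ref{eq_scale}) over $a\ge1$ for $n\ge1$. It follows that, as $a\to\infty$, $(G^a)'$ converges uniformly to a smooth function $U$, and that $U-(G^1)'$ is bounded.

For fixed $b>0$, $(G^a)'*\varphi_b=(\sigma*\varphi_b)*(\theta_a)'=O(1/a)$. Hence $\int U(x-bu)\varphi(u)\,du=0$ for all $x\in\R$ and $b>0$. Choose $n$ with $\int u^n\varphi(u)\,du\ne0$, differentiate $n$ times in $b$ and let $b\to0$. This gives $U^{(n)}=0$. So $U$ has a polynomial primitive $P$, and $G^1-P$ is Lipschitz.

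Finally, $G^a\to\sigma$ locally uniformly as $a\to0$, and $\varphi_a=a(\Phi_a)'$. By (\ref{eq_scale}) with $n=0$,
\[ \sigma*\rho-G^1*\rho=\int_0^1(\sigma*\Phi_a)*\rho'\,da, \]
which is bounded by (\ref{eq_kernel}). The lemma follows.
\end{proof}

We now prove the theorem.

\medskip

(1) \emph{Necessity.} Suppose that (\textbf{A2}) fails at $\lambda$, and set $x''=\lambda x+(1-\lambda)x'$. We build runs $y,y',y''$ at $x,x',x''$ such that $y''_j=\lambda y_j+(1-\lambda)y'_j$ for all $j$. If this relation holds before step $j$, the three arguments $a,b,c$ of neuron $j$ satisfy $c=\lambda a+(1-\lambda)b$. Since (\ref{three}) fails, there is $\kappa\in[-1,1]$ such that
\[ \sigma(c)-\lambda\sigma(a)-(1-\lambda)\sigma(b)=\kappa\big(\eta(c)+\lambda\eta(a)+(1-\lambda)\eta(b)\big). \]
The values $y_j=\sigma(a)+\kappa\eta(a)$, $y'_j=\sigma(b)+\kappa\eta(b)$ and $y''_j=\sigma(c)-\kappa\eta(c)$ are allowed by (\ref{def_run}) and satisfy the relation. The three outputs then satisfy it too, which gives (\ref{eq_converse}). In particular, $f(x)=x^2$ on $[0,1]$ cannot be approximated with error less than $\lambda(1-\lambda)/2$.

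\medskip

(2) \emph{Sufficiency.} Assume (\textbf{A2}) and fix a compact set $\mx$.

\smallskip

(i) \emph{The space of all runs.}
Build an infinite network in rounds. In each round, add one neuron for every affine form with rational coefficients in $x$ and in finitely many neurons of the previous rounds; this form is the argument of the new neuron. The set $I$ of all the neurons is countable, and each neuron has finitely many ancestors.

Let $\Omega\subset\mx\times\R^I$ be the set of all $(x,(y_i)_{i\in I})$ that satisfy (\ref{def_run}) at every neuron. This set is closed, and each coordinate is bounded on it, by induction on the rounds. So $\Omega$ is a compact metrizable space. Let $V\subset C(\Omega)$ be the closed linear span of the constants and of the coordinates of $x$ and $y$. It separates the points of $\Omega$.

It suffices to show that $V=C(\Omega)$. Indeed, $(x,y)\mapsto f(x)$ is then within $\eps$ of an affine form in $x$ and finitely many neurons. These neurons and their ancestors, with this form as readout, define a DNN $h$. Each run of $h$ extends to a point of $\Omega$, by giving zero error to the other neurons. Hence $\err(h,f)\le\eps$.

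If $p$ is a rational affine form, the neuron $y$ with argument $p$ belongs to $V$, and $|y-\sigma(p)|\le\eta(p)$ on $\Omega$. Since the rational forms are dense in $V$, we get
\begin{equation}\label{eq_dual}
\Big|\int\sigma(p)\,d\mu\Big|\le\int\eta(p)\,d|\mu|\qquad\text{for all }p\in V,\ \mu\in V^\perp.
\end{equation}

(ii) \emph{An extreme measure.}
Suppose that $V\ne C(\Omega)$. By the Hahn--Banach and Krein--Milman theorems, the unit ball of $V^\perp$ has an extreme point $\mu$, with $\|\mu\|=1$. We claim that $V$ is dense, in the norm of $L^1(|\mu|)$, in
\[ H=\Big\{g\in L^1(|\mu|):\ \int g\,d\mu=0\Big\}. \]
Every continuous linear functional on $L^1(|\mu|)$ has the form $g\mapsto\int gw\,d\mu$ with $w$ bounded. Suppose that it vanishes on $V$, that is, $w\mu\in V^\perp$. Set $w_0=\delta\,(w-\int w\,d|\mu|)$, with $\delta>0$ so small that $|w_0|\le1$. The measures $(1\pm w_0)\mu$ belong to $V^\perp$ and have norm $\int(1\pm w_0)\,d|\mu|=1$. Since $\mu$ is extreme, $w_0=0$ almost everywhere. So $w$ is constant, and the functional vanishes on $H$. The claim follows from the Hahn--Banach theorem.

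As $V$ contains the constants, $\mu^+$ and $\mu^-$ both have mass $1/2$. As $V$ separates points, they are not both point masses. Replacing $\mu$ by $-\mu$ if necessary, we assume that $\mu^-$ is not a point mass. There exist then $\lambda\in(0,1)$ and a Borel partition $\Omega=\Omega_0\cup\Omega_1\cup\Omega_2$ such that $\mu\ge0$ on $\Omega_0$, $\mu\le0$ on $\Omega_1\cup\Omega_2$, and
\[ \mu(\Omega_0)=\frac12,\qquad\mu(\Omega_1)=-\frac\lambda2,\qquad\mu(\Omega_2)=-\frac{1-\lambda}2. \]
Let $a,b,c$ satisfy (\ref{three}) for this $\lambda$. The function $g=c\mathbf 1_{\Omega_0}+a\mathbf 1_{\Omega_1}+b\mathbf 1_{\Omega_2}$ belongs to $H$. So there are $p_n\in V$ that converge to $g$ in $L^1(|\mu|)$ and almost everywhere.

\smallskip

(iii) \emph{Case where $\sigma$ and $\eta$ have at most linear growth.}
The sequences $\sigma(p_n)$ and $\eta(p_n)$ are uniformly integrable. We can therefore pass to the limit in (\ref{eq_dual}), and obtain
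\[ \tfrac12\big|\sigma(c)-\lambda\sigma(a)-(1-\lambda)\sigma(b)\big|\le\tfrac12\big(\eta(c)+\lambda\eta(a)+(1-\lambda)\eta(b)\big). \]
This contradicts (\ref{three}).

\smallskip

(iv) \emph{Case where $\eta$ is bounded.}
The functions $e^p$, $p\in V$, span a dense subalgebra of $C(\Omega)$, by the Stone--Weierstrass theorem. So $\int e^p\,d\mu\ne0$ for some $p\in V$, and the image $\nu$ of $\mu$ under this $p$ is nonzero. By (\ref{eq_dual}) applied to the affine functions of $p$, the measure $\nu$ satisfies the assumption of Lemma \ref{lem_growth}. Let $P$ be the polynomial given by the lemma.

Choose a probability density $\rho\in C_c^\infty(\R)$, so concentrated near $0$ that the pair $(\sigma*\rho,\eta*\rho)$ still satisfies the strict inequality (\ref{three}) at $a,b,c$. This pair also satisfies (\ref{eq_dual}), as we see by applying (\ref{eq_dual}) to $p-u$ and integrating against $\rho(u)\,du$.

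If $\deg P\le1$, then $\sigma*\rho$ has at most linear growth, and the argument of (iii) gives a contradiction.

If $\deg P=n\ge2$, then for each $p\in V$, $R^{-n}(\sigma*\rho)(Rp)$ converges uniformly to a nonzero multiple of $p^n$ as $R\to\infty$. Since $\eta*\rho$ is bounded, (\ref{eq_dual}) shows that every measure of $V^\perp$ annihilates $p^n$. Thus $p^n\in V$ for all $p\in V$. Taking the coefficient of $u^{n-2}$ in $(p+u)^n\in V$, we get $p^2\in V$. So $V$ is an algebra, and $V=C(\Omega)$ by the Stone--Weierstrass theorem. This contradiction ends the proof. \qed

\subsection{Proof of Corollary \ref{cor_thr}}

Denote by $\Delta$ the left-hand side of (\ref{three}). For a constant noise level, the right-hand side is $2\eta$.

(a) For $\lambda=1/2$, we have $2\Delta=|(\sigma(c)-\sigma(a))-(\sigma(b)-\sigma(c))|\le1$ by monotonicity. So (\textbf{A2}) fails if $\eta\ge1/4$. Let $\eta<1/4$. By symmetry, we may assume that $\lambda\ge1/2$. Take $a=-R$ and $c=R$, so that $b>R$. As $R\to\infty$, $\Delta\to\lambda>2\eta$, and (\textbf{A2}) holds.

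When the argument $t$ is also perturbed, the possible outputs of a neuron form the interval $[\sigma(t-\zeta)-\eta,\ \sigma(t+\zeta)+\eta]$. This is the model (\ref{def_run}), with the midpoint of the interval as activation function and its half-length as noise level. These two continuous functions have the same limits at $\pm\infty$ as $\sigma$ and $\eta$, so the same triples give (\textbf{A2}) for $\eta<1/4$. For $\eta\ge1/4$, the additional runs can only increase the error.

(b) We always have $\Delta\le1$. For $a=-(1-\lambda)R$, $b=\lambda R$ and $c=0$, $\Delta\to1$ as $R\to\infty$.

(c) Write $a=c-(1-\lambda)u$ and $b=c+\lambda u$. The maximum of $\Delta$ over $c$ is
\[ D_\lambda(u)=\big|1-\lambda e^{-i(1-\lambda)u}-(1-\lambda)e^{i\lambda u}\big|. \]
For every $\lambda\in(0,1)$, there is an integer $k$ such that $k\lambda\in[1/3,2/3]$ modulo $1$. Then $D_\lambda(2\pi k)=|1-e^{2\pi ik\lambda}|\ge\sqrt3$. On the other hand, with $z=\cos(u/3)$,
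\[ D_{1/3}(u)^2=\frac{20-24z-12z^2+16z^3}{9}=3-\frac{(1+2z)^2(7-4z)}{9}\le3. \]

(d) If $\varrho<1$, take $a=-(1-\lambda)$, $b=\lambda$ and $c=0$. If $\varrho\ge1$, then $|\sigma|\le\eta$, and (\ref{three}) fails by the triangle inequality. \qed

\subsection{Proof of Theorem \ref{thm_sim}}

We amplify the current error, measure it coarsely and subtract the result. This principle is classical in analog design, see \cite{black} and \cite{daubechies}. The difficulty here is that the error is a nonlinear function of the available signals, and that an amplified signal may fall far outside the range where it can be measured. The next lemma keeps such signals harmless.

\begin{lem}\label{lem_block}
Assume (\textbf{A1})--(\textbf{A3}). Let $K\subset\R^k$ be compact, $g\in C(K)$ and $\delta>0$. There is a DNN $G$ with $\err(G,g)\le\delta$, whose readout does not use the inputs, and whose outputs are bounded uniformly over all the inputs in $\R^k$ and all the runs.
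\end{lem}

\begin{proof}
Choose $v\in\R^k$ such that $K\cap(K+v)=\emptyset$. By Theorem \ref{thm_univ}, some DNN $F$ approximates within $\delta/2$ the function equal to $g$ on $K$ and to $0$ on $K+v$. On the input $z$, let $G$ evaluate two copies of $F$, at $z$ and at $z+v$, and subtract their outputs. Then $\err(G,g)\le\delta$, and the terms in $z$ cancel in the readout.

By induction on $j$, the difference between the $j$-th neurons of the two copies is bounded independently of $z$ and of the runs. Indeed, the difference between their arguments is bounded by the induction hypothesis, and (\textbf{A3}) applies. The output of $G$ is an affine function of these differences.
\end{proof}

We call $G$ a \emph{block} for $g$ of accuracy $\delta$. In what follows, each expression $G(z)$ stands for the output of a new copy of $G$ in an arbitrary run.

\medskip

(a) Let $\Psi$ be a block for the identity on $[-2,2]$, and let $B_0$ bound its outputs. Fix continuous functions $\chi,\tau:\R\to[0,1]$ such that
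\[ \chi(b)=1\text{ if }|b|\le\tfrac58,\quad\chi(b)=0\text{ if }|b|\ge\tfrac34,\qquad\tau(b)=0\text{ if }b\le-\tfrac12,\quad\tau(b)=1\text{ if }b\ge\tfrac12. \]
On the domain $|b|\le2$, $|w|\le B_0$, $|w'|\le B_0$, let $\Gamma$ and $E$ be blocks for the functions
\begin{equation*}
\Gamma_0(b,w)=\chi(b)\clip(w)+(1-\chi(b))\clip(2b),\qquad E_0(b,w,w')=(1-\tau(b))w+\tau(b)w'.
\end{equation*}
The three blocks are taken of accuracy $1/16$. They do not depend on $n$. Let $x\in[-1,1]$.

\smallskip

(i) \emph{The sign of $x$.} Set $b_0=x$ and $b_{k+1}=\Gamma(b_k,w_k)$, where $w_k=\Psi(2^{k+1}x)$. We show by induction that
\begin{equation}\label{eq_sign}
|b_k-\clip(2^kx)|\le1/8.
\end{equation}
If $\chi(b_k)>0$, then $|b_k|<3/4$, so $|2^kx|<7/8$. The input of $\Psi$ is then in $[-2,2]$, and $\clip(w_k)$ is within $1/16$ of $\clip(2^{k+1}x)$. If $\chi(b_k)<1$, then $|b_k|>5/8$, so $|2^kx|>1/2$ and $x$ has the sign of $b_k$. Hence $\clip(2b_k)=\clip(2^{k+1}x)$. In all cases, $\Gamma_0(b_k,w_k)$ is within $1/16$ of $\clip(2^{k+1}x)$, and (\ref{eq_sign}) follows at rank $k+1$.

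Set $b=b_{n+3}$. By (\ref{eq_sign}),
\begin{equation}\label{eq_tau}
\tau(b)<1\ \Rightarrow\ x<2^{-n-3},\qquad\qquad\tau(b)>0\ \Rightarrow\ x>-2^{-n-3}.
\end{equation}

(ii) \emph{The correction.} Set $o_0=0$ and, for $0\le k<n$,
\[ u_k=2^ko_k,\qquad v_k=2^k(o_k-x),\qquad o_{k+1}=o_k-2^{-k}E\big(b,\Psi(u_k),\Psi(v_k)\big). \]
We show by induction that $e_k=2^k(o_k-x_+)$ belongs to $[-1,1]$. This is clear for $k=0$. If $\tau(b)<1$, then $|u_k-e_k|=2^kx_+\le1/8$ by (\ref{eq_tau}). So $|u_k|\le2$ and $|\Psi(u_k)-e_k|\le3/16$. If $\tau(b)>0$, then $|v_k-e_k|=2^k(-x)_+\le1/8$, and likewise $|\Psi(v_k)-e_k|\le3/16$. Each term that has a positive weight in $E_0$ is thus within $3/16$ of $e_k$, and the output of $E$ is within $1/4$ of $e_k$. Hence $|e_{k+1}|\le1/2$.

The network with readout $o_n$ has error at most $2^{-n}$ and consists of $O(n)$ blocks.

\medskip

(b) Let $h_n$ be the network of (a). Set $R=3\Lambda^L$ and $\kappa=R2^{-n}$, so that $\kappa\Lambda^{L+1}\le\eps\le1$. Replace each unit $p\mapsto p_+$ by $p\mapsto R\,h_n(p/R)$, which has error at most $\kappa$ for $|p|\le R$.

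Define the level of a neuron as the length of the longest sequence that ends at it, in the definition of the depth. In the ReLU network, the arguments at level $l$ are bounded by $2\Lambda^l$. By induction on $l$, the simulated arguments at level $l$ are within $\kappa(\Lambda+\dots+\Lambda^{l-1})\le1$ of the exact ones. They thus lie in $[-R,R]$, and the simulated values at level $l$ have error at most $\kappa(1+\Lambda+\dots+\Lambda^{l-1})\le\kappa\Lambda^l$. The readouts have error at most $\kappa\Lambda^{L+1}\le\eps$. \qed

\subsection{Proof of Theorem \ref{thm_upper}}

The network converts $x$ into binary digits, evaluates a Boolean circuit, and converts the result back. The circuit makes up almost all of the network, and it only needs a constant accuracy at each gate. The multiscale coding of smooth functions and its realization by circuits go back to \cite{kolmogorov} and \cite{ofman}. The use of shifted copies and of a median is adapted from \cite{lu}.

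It suffices to reach the error $C\eps$. Set $J=\lceil s^{-1}\log_2(1/\eps)\rceil$, $q=\lceil Js\rceil$ and $m=\lceil s\rceil J$. We aim at size $O(2^{Jd}/J)$ and depth $O(J)$.

\medskip

(1) \emph{A Boolean circuit.}
We use two standard facts on circuits with fan-in two, see \cite{wegener}. Firstly, every Boolean function of $k\ge1$ variables has a circuit of size $O(2^k/k)$ and depth $O(k)$. For $k\ge2$, one computes all the functions of the last $\lfloor\log_2(k/2)\rfloor$ variables, and selects among them by a binary tree controlled by the other variables. Secondly, the product of two integers with $O(J)$ bits, and the sum of $O(J)$ such integers, have circuits of size $J^{O(1)}$ and depth $O(J)$.

Let $\xi\in[0,1)^d\cap2^{-m}\Z^d$ be given by its $md$ digits. For $0\le j\le J$, let $a_j$ be obtained by keeping the first $j$ digits of each coordinate. Let $T_j$ be the Taylor polynomial of $f$ at $a_j$, of degree $r=\lceil s\rceil-1$, and set $T_{-1}=0$. On the cube $a_j+[0,2^{-j}]^d$, both $T_j$ and $T_{j-1}$ are within $C2^{-js}$ of $f$. By the equivalence of norms on the polynomials of degree at most $r$,
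\[ (T_j-T_{j-1})(x)=\sum_{|\beta|\le r}c_{j,\beta}(a_j)\,\big(2^j(x-a_j)\big)^\beta,\qquad|c_{j,\beta}(a_j)|\le C2^{-js}. \]
Let $k_{j,\beta}(a_j)$ be an integer nearest to $2^{q+J-j}c_{j,\beta}(a_j)$. It has $O(J-j+1)$ bits. Define
\begin{equation}\label{def_F}
F(\xi)=\sum_{j=0}^J\sum_{|\beta|\le r}2^{-q-(J-j)}k_{j,\beta}(a_j)\,\big(2^j(\xi-a_j)\big)^\beta.
\end{equation}
Then $|F(\xi)-T_J(\xi)|\le C2^{-q}$, and so $|F(\xi)-f(\xi)|\le C\eps$.

Each bit of $k_{j,\beta}(a_j)$ is a Boolean function of $jd$ digits. Since $(J+1)/(j+1)\le J-j+1$, all these bits are computed with depth $O(J)$ and size at most
\[ C\sum_{j=0}^J(J-j+1)\frac{2^{jd}}{j+1}\le C\frac{2^{Jd}}{J+1}\sum_{l\ge0}(l+1)^22^{-ld}=O(2^{Jd}/J). \]
The exact evaluation of (\ref{def_F}) adds size $J^{O(1)}$ and depth $O(J)$. We obtain a circuit of NAND gates, of size $O(2^{Jd}/J)$ and depth $O(J)$. It has $O(J)$ output bits, and $F(\xi)$ is a linear combination of them with bounded coefficients.

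\medskip

(2) \emph{Noisy gates.}
Set $\pi(u)=(2u-1/2)_+-(2u-3/2)_+$. This function takes values in $[0,1]$, and equals $0$ for $u\le1/4$ and $1$ for $u\ge3/4$. Replace each NAND gate by a block of accuracy $1/4$ for $(u,v)\mapsto1-\min(\pi(u),\pi(v))$ on $[-1/4,5/4]^2$.

If the inputs of the circuit are in $[-1/4,5/4]$, so are all its wires. If the inputs are within $1/4$ of given bits, every wire is within $1/4$ of its correct value. Since the readout of a block does not use its inputs, the output of each gate is an affine form in $O(1)$ neurons. So each gate has size $O(1)$, provided that the input wires of the circuit are also outputs of blocks.

\medskip

(3) \emph{From the input to digits.}
Set $\gamma=2^{-m}/(2d+1)$. For $x\in[0,1]^d$ and $i=0,\dots,2d$, let
\[ x^{(i)}=(1-2^{-m})x+i\gamma(1,\dots,1)\in[0,1)^d, \]
and let $\xi^{(i)}$ be obtained by keeping $m$ digits of each coordinate of $x^{(i)}$. Then $\|\xi^{(i)}-x\|\le2^{1-m}$, and hence
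\begin{equation}\label{eq_Fxi}
|F(\xi^{(i)})-f(x)|\le C\eps+C2^{-m\min(s,1)}\le C\eps.
\end{equation}
Call $t\in[0,1)$ \emph{safe} if it lies in no interval $(z-\gamma,z)$ with $z\in2^{-m}\Z$. Each coordinate of $x^{(i)}$ is unsafe for at most one $i$. So, for at least $d+1$ indices $i$, which we call \emph{good}, all the coordinates of $x^{(i)}$ are safe.

The digits of a safe number $t$ are computed by a ReLU network as follows. The function $S(u)=(u/\gamma+1)_+-(u/\gamma)_+$ equals $1$ for $u\ge0$ and $0$ for $u\le-\gamma$. Let $t_l=t-2^{-l}\lfloor2^lt\rfloor$, and let $p\ge1$ satisfy $l+p\le m$. Since $t$ is safe,
\[ S(t_l-k2^{-l-p})=\mathbf 1\{t_l\ge k2^{-l-p}\},\qquad k=1,\dots,2^p-1. \]
The digits of ranks $l+1,\dots,l+p$ are linear combinations of these indicators, and so is $t_l-t_{l+p}$. We take $p=\lceil J/4\rceil$, with fewer digits in the last round. All the $m$ digits are then obtained in at most $4\lceil s\rceil$ rounds.

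Do this for every coordinate of every $x^{(i)}$, and apply $\pi$ to each output. The resulting ReLU network has depth $O(1)$, $O(2^{J/4})$ neurons and coefficients bounded by $2^{O(J)}$. Its outputs are always in $[0,1]$, and for good $i$ they are the digits of $\xi^{(i)}$.

Simulate this network with error $1/8$ by Theorem \ref{thm_sim}(b). Then pass each output through a block of accuracy $1/8$ for the identity on $[-2,2]$. The resulting wires are in $[-1/4,5/4]$, and for good $i$ they are within $1/4$ of the digits. This part has depth $O(J)$ and $O(J2^{J/4})$ neurons. Its size is therefore $O(J^22^{J/2})=O(2^{Jd}/J)$.

\medskip

(4) \emph{From digits to the output.}
Feed these wires to $2d+1$ copies of the noisy circuit of (2), one for each $i$. Consider the ReLU network that applies $\pi$ to all their output wires, forms the linear combination of (1) for each copy, and returns the median of the $2d+1$ results. The median is a fixed composition of minima and maxima. So this network has depth $O(1)$, $O(J)$ neurons and bounded coefficients.

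In every run of the previous parts, the $i$-th result equals $F(\xi^{(i)})$ when $i$ is good. By (\ref{eq_Fxi}), the median is within $C\eps$ of $f(x)$. Simulate this last ReLU network with error $\eps$ by Theorem \ref{thm_sim}(b). This adds depth $O(J)$ and $O(J^2)$ neurons, hence size $O(J^4)$. The whole DNN has error at most $C\eps$, size $O(2^{Jd}/J)$ and depth $O(J)$. \qed

\subsection{Proof of Theorem \ref{thm_lower}}

(a) Set $D=\osc(\sigma)$. Consider a set $T$ of neurons of $h$ that feed no other neuron. Let $w$ be the sum of the absolute values of their coefficients in the readout. Let $e_0$ be the supremum in (\ref{def_err}), restricted to the runs in which the neurons of $T$ have zero error. Their errors can be chosen freely, and can move the output by $\pm\eta w$. Hence $\err(h,f)\ge e_0+\eta w$.

Let $h'$ be obtained by replacing each neuron of $T$ by the constant $(\sup\sigma+\inf\sigma)/2$. Since $D\ge2\eta$,
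\[ \err(h',f)\le e_0+\frac{Dw}{2}\le\frac{D}{2\eta}\,\err(h,f). \]
If $T$ consists of all the neurons that feed no other neuron, the depth decreases by one. After $L$ such steps the network is affine, which gives the first inequality. In the layered case, take for $T$ the last layer. Then $h'$ is constant, so $\err(h',f)\ge\osc(f)/2$, which gives the second one.

\medskip

(b) The noise can turn $h$ into a threshold network, to which we apply the counting argument of \cite{baum}. As $\sigma$ is continuous with finite limits, there is a step function
\[ \sigma_0(t)=c_0+\sum_{l=1}^Kc_l\mathbf 1\{t\ge t_l\},\qquad K\ge1, \]
with $\sup|\sigma_0-\sigma|\le\eta$. Evaluating a DNN with $\sigma_0$ in place of $\sigma$ gives one of its runs. Denote by $h^0(x)$ the output of this run.

For small $\eps$, there are $M\ge c'\eps^{-d/s}$ points $x_1,\dots,x_M$ in $[0,1]^d$ such that every choice of values $\pm2\eps$ at these points is interpolated by a function of $\mathcal C^s_d$. It suffices to add smooth bumps with disjoint supports, on a grid of mesh $C\eps^{1/s}$. Suppose that each of these $2^M$ functions is approximated within $\eps$ by a DNN of size at most $W$. Then these networks produce all the $2^M$ patterns $(\mathbf 1\{h^0(x_i)\ge0\})_{i\le M}$.

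Let us count these patterns. There are at most $(W+d+2)^{2W}$ choices for the positions of the nonzero coefficients. Fix one of them, and let $w_j$ be the number of nonzero coefficients of $A_j$. Recall that $n$ affine functions $\ell_1,\dots,\ell_n$ on $\R^w$ produce at most $(n+1)^w$ patterns $(\mathbf 1\{\ell_i\ge0\})_{i\le n}$. Once the values of the first $j-1$ neurons at the $M$ points are fixed, the $KM$ numbers $p_j(x_i)-t_l$ are affine functions of the coefficients of $A_j$. So neuron $j$ has at most $(KM+1)^{w_j}$ possible vectors of values. The same bound holds for the pattern of the readout. Since $\sum_jw_j\le W$,
\[ 2^M\le(W+d+2)^{2W}(KM+1)^W. \]
Either $W\ge M$, or this inequality gives $M\le CW\log M$. In both cases, $W\ge c\,\eps^{-d/s}/\log(1/\eps)$. \qed

\end{document}
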